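# Finite-Sample Theory for Testing Fairness Across Many Groups via Optimal Transport Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport fairness test of Si, Murthy, Blanchet and Nguyen is calibrated by a limit theorem that requires a fixed number of groups and a positive continuous density at the decision boundary. For $K$ disjoint groups with at least $n$ members each, we replace it by a Gaussian approximation with error $n^{-1/4}+(K/n)^{1/2}$, up to logarithms. The bound is uniform over all classifiers, transportation costs and feature distributions, and both of its terms are sharp up to logarithms. We also calibrate the same statistic so that its type-I error is at most $\alpha$ for every sample size and every number of groups. When distances to the boundary are positive and finite, the type-I error is within $(K/n)^{1/2}$ of $\alpha$, again up to logarithms. Finite-sample validity extends to general criteria and composite hypotheses.

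## 1 Introduction

Classifiers take part in decisions on credit, employment and bail. An auditor who observes unequal outcomes must decide whether they exceed sampling noise. The groups in such an audit are often intersections of several attributes, so they are numerous and some are small.

Si et al. (2021) measure unfairness by the least cost $\mathcal P(\hat{\mathbb P}^N)$ of transporting the empirical measure to a distribution under which the classifier is fair. Their main theorem states that, under the null, $N\mathcal P(\hat{\mathbb P}^N)$ converges to a Gaussian quadratic form. It fixes the number of groups and gives no error bound. It also requires the signed distance to the decision boundary to have a positive continuous density near zero. This excludes purely discrete features, and typically excludes their kernel cost. The level of the test is only asymptotic: their simulation with $N=30$ rejects a true null with frequency $0.2255$ at nominal level $0.05$.

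Related work treats smooth estimating functions in fixed dimension. Blanchet et al. (2019) introduced inference by Wasserstein projection, Taskesen et al. (2021) applied it to a smoothed fairness criterion, and Chen et al. (2025) added a utility constraint. The closest quantitative result is that of Lin et al. (2024), who obtain error $\tilde O(1/N)$ and Bartlett-type corrections. They assume three continuous derivatives, a quadratic cost and a density, so their theory does not apply to a binary classifier.

This paper makes three contributions.

(1) For criteria that compare disjoint groups, we prove a non-asymptotic Gaussian approximation with no condition on the classifier, the cost or the features. It recovers the limit of Si et al. for these criteria and allows nearly $\sqrt N$ groups.

(2) We show that its dependence on both the group size and the number of groups is sharp up to logarithms.

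(3) We give a p-value for the unmodified statistic that is valid in finite samples, and we bound its conservativeness. For overlapping groups and composite hypotheses we prove validity only.

Section 2 recalls the framework, and Section 3 studies the null distribution. Section 4 gives the calibration, and Section 5 discusses computation. The proofs are in Appendix A.

**Notations.** We write $x^+=\max\{x,0\}$, $\wedge$ for the coordinatewise minimum, and $L=\log(eN)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We use $0\cdot\infty=0$ and $\inf\emptyset=\infty$. Positive constants $C,c$ depend only on the acceptance rate $r$ defined below and may change from line to line.

## 2 Problem Setup and Preliminaries

### 2.1 Fairness Criteria

We observe $N$ independent copies of the features, sensitive attribute and label $(X,A,Y)$. Let $U$ be a function of $(A,Y)$ with finitely many values. Following Si et al., a classifier $\mathcal C:\mathcal X\to\{0,1\}$ is fair for the tuple $(U,\phi)$ if $\mathbb E[\mathcal C(X)\phi(U,\mathbb EU)]=0$.

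**Definition 1 (Parity criterion).** The tuple is a parity criterion if $U$ is the indicator vector of $K\ge2$ disjoint groups and $\phi(U,z)=(U_g/z_g-U_1/z_1)_{g=2}^K$. The null hypothesis is then
$$\mathcal H_0:\quad \mathbb P(\mathcal C(X)=1\mid\text{group }g)=r\ \text{ for all }g\text{ and some }r.$$

This includes statistical parity, equal opportunity and predictive equality for any finite sensitive attribute. Equalized odds consists of two such criteria and is covered by Remark 1.

For a parity criterion we condition on the group memberships. We discard observations that belong to no group, since they do not affect the total transportation cost. The group sizes are $\mathbf n=(n_1,\dots,n_K)$, with $N=\sum_gn_g$ and $n=\min_gn_g\ge1$. We write $k_g$ for the number of accepted members of group $g$, that is, those with $\mathcal C=1$. Unless stated otherwise, $0<r<1$.

### 2.2 The Projection Statistic

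For a transportation cost $\bar c$ on $\mathcal X$, let
$$d(x)=\inf\{\bar c(x,x'):\mathcal C(x')\ne\mathcal C(x)\}\in[0,\infty],$$
assumed measurable. By Proposition 1 of Si et al., the statistic $T_N=N\mathcal P(\hat{\mathbb P}^N)$ equals
$$\min_{p\in[0,1]^N}\Big\{\sum_ip_id(x_i):\ \sum_i\big(\mathcal C(x_i)+[1-2\mathcal C(x_i)]p_i\big)\phi(u_i,\mathbb E_{\hat{\mathbb P}^N}U)=0\Big\}.\tag{1}$$

## 3 Null Distribution for Many Groups

### 3.1 A One-Dimensional Formulation for the Projection

A *profile* $J$ is a family of intervals $J_g(\tau)=[-u_g^0(\tau),u_g^1(\tau)]$, where each $u_g^j:[0,\infty)\to[0,N]$ is nondecreasing. For $x\in\mathbb R^K$, define
$$T(x,J)=\min_{s\in\mathbb R}\sum_gh_g(x_g-sn_g),\qquad h_g(y)=\int_0^\infty\operatorname{dist}(y,J_g(\tau))\,d\tau.\tag{2}$$

Each $h_g$ is convex and lower semicontinuous, vanishes at $0$, and is infinite outside $[-N,N]$. Hence $T(\cdot,J)$ is convex, has closed sublevel sets, and is invariant under shifts along $\mathbf n$. Enlarging the intervals can only decrease it.

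In the *empirical profile* $\hat J$, $u_g^j(\tau)$ is the number of members of group $g$ with $\mathcal C=j$ and $d\le\tau$. In the *population profile* $\bar J$, it is $n_g\mathbb P(\mathcal C=j,\ d\le\tau\mid g)$.

**Proposition 1.** For a parity criterion, $T_N=T(k,\hat J)$.

### 3.2 Finite-Sample Behavior of the Projection Distance

Let $Z_1,\dots,Z_K$ be independent standard normal variables, and put
$$w_g=\sqrt{r(1-r)n_g},\qquad V_g=w_gZ_g,\qquad\varepsilon_N=n^{-1/4}+\sqrt{K/n}.$$

**Theorem 1 (Uniform Gaussian approximation).** Under $\mathcal H_0$, for every classifier, cost, feature distribution, number of groups and group sizes,
$$\sup_{t\ge0}\big|\mathbb P(T_N\le t)-\mathbb P(T(V,\bar J)\le t)\big|\le CL^{11}\varepsilon_N.\tag{3}$$

We have not optimized the power of $L$. The rest of the bound cannot be improved.

**Theorem 2 (Sharpness).** Let $r\ne1/2$. There are a classifier and a cost with the following property. Whenever $K\ge2$ and $n_1=\dots=n_K=n\ge CL^2$, some null distribution makes the left side of (3) at least $cL^{-1}\min\{1,\varepsilon_N\}$. If $K\ge CL^2\sqrt n$, the factor $L^{-1}$ can be dropped.

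For groups of equal size, the approximation therefore holds uniformly when $K=o(\sqrt N/L^{11})$, and it can fail when $K$ is of order $\sqrt N$. It has a closed form when the mass near the boundary follows a power law.

**Corollary 1.** Let $\beta>0$, $f_1,\dots,f_K>0$ and $0\le\delta\le1/2$. Suppose that $\mathcal H_0$ holds and that, for all $g$ and $j$,
$$\big|\mathbb P(\mathcal C=j,\ d\le\tau\mid g)-f_g\tau^\beta\big|\le\delta f_g\tau^\beta\quad\text{whenever }f_g\tau^\beta\le4L/\sqrt n.$$
Then the Kolmogorov distance between $T_N$ and
$$T_\beta(V)=\frac\beta{1+\beta}\min_s\sum_g\frac{|V_g-sn_g|^{1+1/\beta}}{(n_gf_g)^{1/\beta}}$$
is at most $CL^{11}\varepsilon_N+C\delta\sqrt K$.

The case $\beta=1$ recovers the limit $\frac12v^\top S^{-1}v$, $v\sim\mathcal N(0,\Sigma)$, of Si et al. To see this, let $\pi_g$ be the probability of group $g$ and let $\phi_g$ be the value of $\phi$ on it. Their matrices are $S=\sum_g\pi_gf_g\phi_g\phi_g^\top$ and $\Sigma=r(1-r)\sum_g\pi_g\phi_g\phi_g^\top$, and
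$$\tfrac12v^\top S^{-1}v=\min\Big\{\sum_g\frac{y_g^2}{2\pi_gf_g}:\sum_gy_g\phi_g=v\Big\}.$$
The only linear relation among the $\phi_g$ is $\sum_g\pi_g\phi_g=0$, so this is the limiting law of $T_1(V)$. Their assumptions give $\delta\to0$ with $K$ fixed. They also allow one $f_g$ to vanish. That case follows by placing the group's profile between $\{0\}$ and a linear profile of arbitrarily small slope.

If the boundary densities are uniformly Lipschitz and bounded below at zero, then $\delta=O(L/\sqrt n)$, and the quadratic form remains valid for nearly $\sqrt N$ equal groups. For the kernel cost of Si et al., $d$ is proportional to a squared score. A positive continuous score density then gives $\beta=1/2$, so for fixed $K$ the projection distance is of order $N^{-3/2}$ rather than $N^{-1}$.

### 3.3 The Structure of the Error

This subsection is informal. In a group of size $n$, the projection moves about $\sqrt n$ points. The number of cheap points available fluctuates by about $n^{1/4}$, which gives the relative error $n^{-1/4}$ familiar from sample quantiles (Kiefer, 1967). These fluctuations are independent across groups, so they grow no faster than the fluctuations of the statistic itself. Each group also contributes a bias of relative size $n^{-1/2}$. The biases add up, and this produces the term $\sqrt{K/n}$.

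## 4 Finite-Sample Tests via Optimal Transport

### 4.1 Simple Null Hypothesis

Permuting individuals among the groups is not justified, because $\mathcal H_0$ allows the law of $d(X)$ to differ between groups. We permute only the decisions and keep each distance in its own *cell* $(g,j)$, the members of group $g$ with decision $j$. A relabelled cell may then need more distances than were observed. We declare the additional points immovable.

**Algorithm 1.** Independently for $b=1,\dots,B$:

1. Permute the $N$ decisions uniformly at random, and let $k^b_g$ be the number of acceptances that fall in group $g$.
2. In cell $(g,1)$, keep the first $k_g\wedge k_g^b$ observed distances, in order of sampling. In cell $(g,0)$, keep the first $(n_g-k_g)\wedge(n_g-k_g^b)$.
3. Let $J^b$ be the counting profile of the kept distances, and set $T^b=T(k^b,J^b)$.

Output $\hat p=(1+\#\{b:T^b\ge T_N\})/(B+1)$. For $B=\infty$, put $\hat p=\mathbb P(T^1\ge T_N\mid\text{data})$.

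Imputing unobserved values in the conservative direction is a known device in randomization inference for bounded nulls (Caughey et al., 2021).

**Theorem 3.** Under $\mathcal H_0$, the following hold for every classifier, cost, feature distribution, $K$, $\mathbf n$ and $\alpha\in(0,1)$.

(a) For every $B\le\infty$ and $r\in[0,1]$, we have $\mathbb P(\hat p\le\alpha)\le\alpha$.

(b) If $B=\infty$ and $0<d(X)<\infty$ almost surely, then $\mathbb P(\hat p\le\alpha)\ge\alpha-CL^8\sqrt{K/n}$.

(c) Let $p^\circ$ be the oracle p-value, obtained by evaluating $t\mapsto\mathbb P(T_N\ge t)$ at the observed statistic. If $B=\infty$, then $|\hat p-p^\circ|\le CL^{11}\varepsilon_N$ with probability at least $1-C/N$.

When $L^{11}\varepsilon_N\to0$, part (c) shows that the two p-values also agree asymptotically under contiguous alternatives. When some cells are nearly empty, relabelled problems can be infeasible and the test can be very conservative.

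**Remark 1.** For equalized odds, $T_N$ is the sum of two conditionally independent statistics, one for each value of $Y$, and we permute within each. Theorems 1 and 3 carry over with the two error bounds added, because the Kolmogorov distance is subadditive under convolution.

### 4.2 General Criteria and Composite Null Hypotheses

Now let $(U,\phi)$ be arbitrary, and do not condition on $U$. The cells are the $D$ possible values of $(\mathcal C(X),U)$, with probabilities $\pi$ and counts $\mathbf k$. Both the simple hypothesis and the $\epsilon$-fairness hypothesis of Si et al. have the form $\pi\in\Theta_0$. For the latter, the equality in (1) is replaced by "$\le N\epsilon$".

For a table $\mathbf k'$ and $m\le\mathbf k'$, let $t(\mathbf k',m)$ be the value of the linear program for a sample with table $\mathbf k'$ in which only $m_l$ points of cell $l$ are movable. These points carry the first $m_l$ distances of that cell. Put $t=0$ if $\phi$ is undefined at the table. With $\mathbf k'\sim\mathrm{Multinomial}(N,q)$ and $\sup\emptyset=0$, define
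$$p_q=\mathbb P\big(t(\mathbf k',\mathbf k\wedge\mathbf k')\ge t(\mathbf k,\mathbf k)\mid\text{data}\big),$$
$$\tilde p=\frac1N+\sup\Big\{p_q:\ q\in\Theta_0,\ \|q-\mathbf k/N\|_\infty\le\sqrt{\tfrac{\log(2DN)}{2N}}\Big\}.$$
The maximization over a confidence set is due to Berger and Boos (1994).

**Theorem 4.** If $\pi\in\Theta_0$, then $\mathbb P(\tilde p\le\alpha)\le\alpha$ for every $N$ and $\alpha\in(0,1)$.

## 5 Computation

For each problem in Algorithm 1, the objective in (2) is convex and piecewise linear in $s$, with at most $N+K$ breakpoints. Sorting the breakpoints and sweeping through them evaluates $T$ in time $O(N\log N)$, whatever the number of groups. No density estimate or bandwidth is needed. The p-value $\tilde p$ also requires a maximization over $q$, for which we claim no efficient algorithm.

## Appendix A. Proofs

A quantity is *negligible* if it is at most $Ce^{-cL^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. This property survives intersections of $N^C$ events. By Markov's inequality, any conditional probability of a negligible event is w.o.p. negligible.

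The bounds in Theorem 1, Corollary 1 and Theorem 3(b,c) are trivial if $n<C_0L^{12}$. In their proofs, and in all the lemmas, we assume $n\ge C_0L^{12}$ for a large constant $C_0$.

Put $s_0=L/\sqrt n$. W.o.p., $|V_g|\le Lw_g\le s_0n_g/2$ for all $g$. We use the following observation repeatedly.

**(R)** If $|x_g|\le s_0n_g$ for all $g$, the objective in (2) is nonincreasing for $s\le-s_0$ and nondecreasing for $s\ge s_0$. Its minimum is thus attained in $[-s_0,s_0]$, where $|x_g-sn_g|\le2s_0n_g$.

### A.1 Proofs of Section 3

**Proof of Proposition 1.** The constraint in (1) says that, after the flips, all groups have a common acceptance rate $s$. The cheapest way to lower the count in group $g$ by $y\ge0$ is to flip mass $y$ of its accepted members in increasing order of $d$. Of this mass, $(y-u_g^1(\tau))^+$ has $d>\tau$. Integrating over $\tau$ gives the cost $h_g(y)$, which is infinite if the move is infeasible. The case $y<0$ is symmetric. ∎

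**Representation of the sample.** Let $r_1=r$, $r_0=1-r$ and $F_g^j(\tau)=\mathbb P(d\le\tau\mid g,\ \mathcal C=j)$. Let $\xi=(\xi^j_{g,i})_{g,j,\,i\ge1}$ be independent uniform variables, independent of the decisions. Generate the $i$-th distance of cell $(g,j)$ as the $F_g^j$-quantile of $\xi^j_{g,i}$. For integers $m=(m_g^j)$, let $J[m]$ be the profile with
$$u_g^j(\tau)=\#\{i\le m_g^j:\xi_{g,i}^j\le F_g^j(\tau)\}.$$
Then $\hat J=J[m(k)]$, where $m(k)_g^1=k_g$ and $m(k)^0_g=n_g-k_g$.

Let $m^-$ and $m^+$ have entries $\lfloor n_gr_j-L\sqrt{n_g}\rfloor$ and $\lceil n_gr_j+L\sqrt{n_g}\rceil$, and put $J^\pm=J[m^\pm]$. These profiles are independent of $k$. By Hoeffding's inequality, $m^-\le m(k)\le m^+$ w.o.p.

**Size classes.** A *class* is a nonempty set $G=\{g:w\le w_g<2w\}$, where $w$ is a power of $2$. There are at most $CL$ classes, and $w$ always refers to the class under discussion. For a profile $J$, put
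$$M_G(y,\tau)=\sum_{g\in G}\operatorname{dist}(y_g,J_g(\tau)),\qquad\mu_G(s,\tau)=1+\sum_{g\in G}\mathbb P\big(V_g-sn_g\notin J_g(\tau)\big).$$
The probability is over $V$ only, and $1\le\mu_G\le2K$. A prime, bar or minus sign on $M_G$ or $\mu_G$ indicates the corresponding profile. Finally, let $Q_a=\{q:|q_g|\le aw_g/\sqrt K\text{ for all }g\}$ and
$$\underline T_a(x,J)=\min_{q\in Q_a}T(x+q,J),\qquad\overline T_a(x,J)=\sup_{q\in Q_a}T(x+q,J).$$

Theorem 1 rests on three lemmas, which are proved in A.3.

**Lemma A1 (Comparison).** Let $J,J'$ be deterministic profiles, let $a\ge1/N$, and let $\mathcal E\subset\mathbb R^K$ be a Borel set. Suppose that for all $x\in\mathcal E$, all $G$, all $|s|\le s_0$ and all $\tau\ge0$,
$$\mu_G'(s,\tau)\le L\mu_G(s,\tau),\qquad M_G(x-s\mathbf n,\tau)\le M'_G(x-s\mathbf n,\tau)+aw\sqrt{\mu_G(s,\tau)}.$$
Then, for every $t\ge0$,
$$\mathbb P\big(\underline T_a(V,J')\le t,\ V\in\mathcal E\big)\le\mathbb P\big(\overline T_a(V,J)\le t\big)+CL^6a.$$

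**Lemma A2 (Decoupling).** One can couple $k$ and $V$, independently of $\xi$ and with $V$ independent of $\sum_gk_g$, so that the following holds w.o.p. with $a=CL^2\sqrt{K/n}$:
$$\underline T_a(V,J^-)\le T(k,J[m])\le\overline T_a(V,J^-)\qquad\text{for all }m^-\le m\le m^+.$$

**Lemma A3 (Fluctuations).** Let $V$ be independent of $\xi$. W.o.p., for all $G$, $|s|\le s_0$ and $\tau\ge0$, we have $c\bar\mu_G\le\mu_G^-\le C\bar\mu_G$ and
$$\big|M_G^-(V-s\mathbf n,\tau)-\bar M_G(V-s\mathbf n,\tau)\big|\le CL^5\varepsilon_Nw\sqrt{\bar\mu_G(s,\tau)}.$$

**Proof of Theorem 1.** Condition on $\xi$, and let $H(t)=\mathbb P(T(V,J^-)\le t\mid\xi)$. By Lemma A3, w.o.p. we can apply Lemma A1 to both $(\bar J,J^-)$ and $(J^-,\bar J)$, with $a=CL^5\varepsilon_N$ and with $\mathbb P(V\notin\mathcal E\mid\xi)$ negligible. Since $\underline T_a\le T\le\overline T_a$, w.o.p.
$$\sup_t\big|H(t)-\mathbb P(T(V,\bar J)\le t)\big|\le CL^{11}\varepsilon_N.\tag{A.1}$$

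Now take $a$ from Lemma A2. Up to negligible terms, both $H(t)$ and $\mathbb P(T_N\le t\mid\xi)$ lie between $\mathbb P(\overline T_a(V,J^-)\le t\mid\xi)$ and $\mathbb P(\underline T_a(V,J^-)\le t\mid\xi)$. Lemma A1 with $J=J'=J^-$ and $\mathcal E=\mathbb R^K$ gives, w.o.p.,
$$\sup_t\big|\mathbb P(T_N\le t\mid\xi)-H(t)\big|\le CL^8\sqrt{K/n}.\tag{A.2}$$
Add the two bounds and take expectations. ∎

**Proof of Corollary 1.** Let $|y|\le2s_0n_g$. If $f_g\tau^\beta\le4s_0$, the population endpoints $u_g^j(\tau)$ lie between $(1-\delta)n_gf_g\tau^\beta$ and $(1+\delta)n_gf_g\tau^\beta$. For larger $\tau$, all these numbers are at least $|y|$. Moreover,
$$\int_0^\infty(|y|-b\tau^\beta)^+d\tau=\frac\beta{1+\beta}|y|^{1+1/\beta}b^{-1/\beta}.$$
Thus (R) gives $T_\beta(\lambda_+V)\le T(V,\bar J)\le T_\beta(\lambda_-V)$ w.o.p., where $\lambda_\pm=(1\pm\delta)^{-1/(1+\beta)}$. By Pinsker's inequality, $\lambda_\pm V$ is within $C\delta\sqrt K$ of $V$ in total variation. Apply Theorem 1. ∎

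**Proof of Theorem 2.** Take $\mathcal X=\mathbb R$ and $\mathcal C=\mathbb I_{[0,10)}$. Let $\bar c(x,x')=|x-x'|$ when this is at most $2$, and $\bar c(x,x')=\infty$ otherwise. All the pairs $(\mathcal C,d)$ used below occur at the points $0,\ 10,\ 1,\ \pm5,\ 2/3,\ -1/3$. In this proof, $w=\sqrt{r(1-r)n}$.

*Step 1: the term $n^{-1/4}$.* Let $d=0$ in groups $3,\dots,K$ and $d=\infty$ in group 2. In group 1, an accepted member has $d=1$ with probability $n^{-1/2}$, and all other members have $d=\infty$.

Let $W$ be the number of points with $d=1$, and put $y=k_1-k_2$ and $t=r\sqrt n$. Then $T_N\le t$ if and only if $0\le y\le\min\{t,W\}$. W.o.p., $T(V,\bar J)\le t$ if and only if $0\le V_1-V_2\le t$. By the Berry–Esseen theorem, the two probabilities differ by at least $\mathbb P(W<y\le t)-Cn^{-1/2}$.

By the local limit theorem, the event $\{|k_1-nr|\le\sqrt n,\ t-n^{1/4}\le y\le t\}$ has probability at least $cn^{-1/4}$. Given any $(k_1,k_2)$ in this event, $W$ is binomial with mean $t+O(1)$ and variance of order $\sqrt n$. Hence $W<t-n^{1/4}$ with conditional probability at least $c$, and the error is at least $cn^{-1/4}$. This proves the theorem when $K\le CL^2\sqrt n$, because then $\varepsilon_N\le CLn^{-1/4}$.

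*Step 2: the term $\sqrt{K/n}$.* Let $K\ge CL^2\sqrt n$. Take $d=2/3$ for all accepted members and $d=1/3$ for all rejected members, and put $\rho(y)=\frac23y^++\frac13(-y)^+$. Then $T_N=\min_s\sum_g\rho(x_g-s)$ with $x_g=k_g-nr$. W.o.p., $T(V,\bar J)$ is the same expression with $x_g=V_g$.

In either case, let $F$ be the distribution function of $x_1$ and let $\hat F$ be the empirical distribution function of $x_1,\dots,x_K$. Let $s^*$ and $\hat s$ be their $2/3$-quantiles. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\hat F-F\|_\infty\le L/\sqrt K$ w.o.p. Also $\|F-\Phi(\cdot/w)\|_\infty\le C/w$, so $|\hat s-s^*|\le C(1+Lw/\sqrt K)$. Therefore, w.o.p.,
$$0\le\sum_g\rho(x_g-s^*)-\min_s\sum_g\rho(x_g-s)\le K\|\hat F-F\|_\infty|\hat s-s^*|\le C(L\sqrt K+L^2w).\tag{A.3}$$

Next, $\mathbb E\rho(x_1-s^*)=\int\omega(F(y))\,dy$, where $\omega(p)=\min\{p/3,\,2(1-p)/3\}$. In the binomial case, the lattice Edgeworth expansion (Bhattacharya and Ranga Rao, 1976, §23) states that, uniformly in $z$,
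$$F(wz)=\Phi(z)+\frac{\varphi(z)}w\Big[\frac{(1-2r)(1-z^2)}6+\frac12-\operatorname{frac}(nr+wz)\Big]+O(n^{-1}).$$
Insert this expansion for $|z|\le L$; the tails are negligible. With $z_0=\Phi^{-1}(2/3)$, we have $\omega'(\Phi(z))=\frac13-\mathbb I\{z>z_0\}$. Linearizing $\omega$ is exact outside a $z$-interval of length $O(1/w)$. The periodic term has mean zero and period $1/w$, so it contributes $O(1/w)$. The binomial and Gaussian means therefore differ by
$$\frac{1-2r}6\,z_0\varphi(z_0)+O(L/\sqrt n),$$
which is at least some $c_0>0$ in absolute value.

By the assumption on $K$, the right side of (A.3) is at most $c_0K/4$. In both cases the summands $\rho(x_g-s^*)$ are i.i.d., with variance of order $n$ and third absolute moment $O(n^{3/2})$. Evaluate both distribution functions at the midpoint between the means of the two sums. By the Berry–Esseen theorem, they differ by at least $c\min\{1,\sqrt{K/n}\}-CK^{-1/2}$. The last term is absorbed, again because $K\ge CL^2\sqrt n$. ∎

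### A.2 Proofs of Section 4

**Proof of Theorem 3.** (a) Use the representation in A.1, choosing $F_g^j$ arbitrarily for cells of probability zero. Given $\xi$ and $\sum_gk_g$, the tables $k,k^1,k^2,\dots$ are i.i.d. So are the values $T_N=T(k,J[m(k)])$ and $T(k^b,J[m(k^b)])$. The p-value computed from these values is therefore at most $\alpha$ with probability at most $\alpha$. It is also no larger than $\hat p$, because
$$T^b=T(k^b,J[m(k)\wedge m(k^b)])\ge T(k^b,J[m(k^b)]).$$

(c) Let $(k^1,V^1)$ be a conditionally independent copy of the pair in Lemma A2, given $\sum_gk_g$. Then $V^1$ is independent of $(\xi,k)$. W.o.p., $m^-\le m(k)\wedge m(k^1)\le m^+$, and so
$$\underline T_a(V^1,J^-)\le T^1\le\overline T_a(V^1,J^-).$$
The argument for (A.2) now gives, w.o.p.,
$$\sup_t\big|\mathbb P(T^1\le t\mid\xi,k)-H(t)\big|\le CL^8\sqrt{K/n}.\tag{A.4}$$
Combine (A.4), (A.1) and Theorem 1, and pass to left limits.

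(b) Let $\delta$ be a common upper bound for the right sides of (A.2) and (A.4). We may assume $\alpha>3\delta$. Since $d>0$, the function $T(\cdot,J^-)$ vanishes only on the line $\mathbb R\mathbf n$. By convexity, each of its positive finite level sets meets every ray from the origin at most once. Hence $H$ is continuous and $H(0)=0$. Since $d<\infty$, the quantity $1-\lim_{t\to\infty}H(t)$ is negligible.

We can thus choose $t_\alpha$, depending on $\xi$, with $H(t_\alpha)=1-\alpha+\delta$. By (A.4), w.o.p. $T_N>t_\alpha$ implies $\hat p\le\alpha$. By (A.2), w.o.p. $\mathbb P(T_N>t_\alpha\mid\xi)\ge\alpha-2\delta$. ∎

**Proof of Theorem 4.** Attach to each cell an infinite i.i.d. sequence of distances, independent of the table. Given these sequences, and with $q=\pi$, the values $t(\mathbf k,\mathbf k)$ and $t(\mathbf k',\mathbf k')$ are i.i.d. Since $t(\mathbf k',\mathbf k\wedge\mathbf k')\ge t(\mathbf k',\mathbf k')$, we get $\mathbb P(p_\pi\le u)\le u$ for all $u\ge0$. By Hoeffding's inequality, $\pi$ lies outside the confidence set with probability at most $1/N$. Hence $\mathbb P(\tilde p\le\alpha)\le(\alpha-1/N)+1/N$ when $\alpha\ge1/N$. For smaller $\alpha$ the event is empty. ∎

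### A.3 Proofs of Technical Results

We use three elementary tools.

**(B)** Bernstein's inequality states that, for independent $\zeta_i$ with $|\zeta_i|\le b$, w.o.p.
$$\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\le CL\Big(\sum_i\mathbb E\zeta_i^2\Big)^{1/2}+CL^2b.$$
In particular, a sum of nonnegative such terms with total mean $m$ lies w.o.p. in $[m/2-CL^2b,\ 2m+CL^2b]$. Where $|\zeta_i|\le b$ holds only w.o.p., we truncate. In each application below, this changes the means by negligible amounts.

**(S)** Comparing normal densities on $[-L,L]$ gives $\mathbb P(Z_1>z-5/L)\le C\,\mathbb P(Z_1>z)+2e^{-L^2/2}$ for every $z$. Hence moving every endpoint by at most $5w/L$ changes $\mu_G$ by at most a constant factor.

**(N)** Given a profile, fill the jumps of the monotone map $\tau\mapsto(u_g^j(\tau))_{g,j}$ with line segments, and join its ends to $0$ and $(N,\dots,N)$. We call the resulting continuous monotone path the *chain*. It has $\ell_1$-length $2KN$. The *net* pairs chain points at unit $\ell_1$-spacing with a grid of mesh at most $1/N$ in $[-s_0,s_0]$. It has at most $N^C$ elements.

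For real $\delta$, let $R_G^\delta(y,\tau)$ be the number of pairs $(g,j)$ with $g\in G$ and $(2j-1)y_g>u_g^j(\tau)+\delta w/L$.

**Lemma A4.** For a deterministic profile, w.o.p., for all $G$, $|s|\le s_0$ and $\tau\ge0$,
$$R_G^{3}(V-s\mathbf n,\tau)\ge c\mu_G(s,\tau)-CL^2,\qquad R_G^{-3}(V-s\mathbf n,\tau)\le C\mu_G(s,\tau)+CL^2.$$

*Proof.* At each net point, apply (B) to $R_G^{\pm4}$, separately for $j=0$ and $j=1$, and compare the means with $\mu_G$ by (S). Passing from $(s,\tau)$ to a neighbouring net point moves each threshold by at most $2\le w/L$. ∎

The next proof adapts the outward-translation argument of Nazarov (2003) to the $\ell_1$ norm.

**Lemma A5.** Let $A\subset\mathbb R^K$ be closed and convex, let $Q$ be compact, and let $D_b=\{x:\sum_g|x_g|/w_g\le b\}$ with $b>0$. Then, up to a negligible term,
$$\mathbb P(V+Q\subset A+D_b)\le\mathbb P(V+Q\subset A)+5Lb.$$

*Proof.* Rescale so that all $w_g=1$. Since $A$ is a decreasing intersection of polyhedra, it suffices to treat $A=\{x:\nu_i^\top x\le c_i,\ i\le m\}$ with $\|\nu_i\|_\infty=1$. Put
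$$f(x)=\max_i\big\{\nu_i^\top x+\max_{q\in Q}\nu_i^\top q-c_i\big\}.$$
The event on the right is $\{f(V)\le0\}$, and the event on the left implies $f(V)\le b$. It remains to bound the Gaussian measure of $E=\{0<f\le b,\ \|x\|_\infty\le L\}$.

Let $i(x)$ be the least maximizing index, and fix signed coordinate vectors $e_i$ with $\nu_i^\top e_i=1$. For an integer $l\ge0$, the map $x\mapsto x+lb\,e_{i(x)}$ preserves $i(x)$ and raises $f$ by exactly $lb$. It is therefore an injective piecewise translation, and the images of $E$ for different $l$ are disjoint. For $l\le1/(Lb)$, it multiplies the Gaussian density on $E$ by at least $e^{-3/2}$. There are at least $1/(Lb)$ such integers, so $\mathbb P(V\in E)\le e^{3/2}Lb$. ∎

**Proof of Lemma A1.** We construct an injective map that nearly preserves Gaussian measure and carries most of the first event into a small enlargement of the second. Put $\theta=C_1L^2a$, where $C_1\ge1$ is fixed in Step 3. We may assume $\theta\le1/(8L)$, since otherwise the claim is trivial.

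*Step 1: a contraction for a fixed range of $s$.* Fix a class $G$ and a closed interval $I$ of length $\ell_G=r(1-r)/(4Lw)$. Then $n_g\ell_G\le w/L$ for $g\in G$. Put
$$B_g(\tau)=J_g(\tau)+n_gI,\qquad\mu_I(\tau)=1+\sum_{g\in G}\mathbb P(V_g\notin B_g(\tau)).$$
At most $CL$ of the sets $\mathcal T_i=\{\tau:2^i\le\mu_I(\tau)<2^{i+1}\}$, $i\ge0$, are nonempty. For each of these, let $B_g^i=\bigcap_{\tau\in\mathcal T_i}B_g(\tau)$. By monotone convergence,
$$\sum_{g\in G}\mathbb P(V_g\notin B_g^i)\le2^{i+1}.\tag{A.5}$$

Let $\psi_g^i$ vanish on $B_g^i$, equal $+1$ at distance at least $w/L$ to its right, equal $-1$ at distance at least $w/L$ to its left, and be linear in between. Define
$$\psi_g=\sum_i2^{-i/2}\psi_g^i,\qquad\Psi_g(x)=x-\theta w\psi_g(x).$$
Then $\Psi_g$ is an increasing bijection with slope in $[1/2,1]$. It fixes $n_gI$ and moves every other point toward $n_gI$ by at most $4\theta w\le w/L$.

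Put $\chi_g(z)=(w/w_g)\psi_g(w_gz)$, so that $|\chi_g|\le4$ and $0\le\chi'_g\le4L$. At $V$, the logarithm of the Jacobian of $(\Psi_g)_{g\in G}$ with respect to Gaussian measure is
$$\sum_{g\in G}\Big[\log(1-\theta\chi_g')+\theta Z_g\chi_g-\frac{\theta^2\chi_g^2}2\Big]\ge\theta\sum_{g\in G}(Z_g\chi_g-\chi_g')-\theta^2\sum_{g\in G}(\chi_g^2+\chi_g'^2),\tag{A.6}$$
where $\chi_g$ and $\chi_g'$ are evaluated at $Z_g$. Gaussian integration by parts shows that $Z_g\chi_g-\chi_g'$ has mean zero and variance $\mathbb E(\chi_g^2+\chi_g'^2)$. By the Cauchy–Schwarz inequality over $i$ and (A.5), these variances sum to at most $CL^4$. By (B), w.o.p. the two sums on the right of (A.6) are $O(L^3)$ and $O(L^4)$, respectively. So (A.6) is at least $-CL^3\theta$ w.o.p.

*Step 2: gluing the contractions.* Let $E$ be the set of $x\in\mathcal E$ such that $\underline T_a(x,J')\le t$, $|x_g|\le Lw_g$ for all $g$, and the bounds of Lemma A4 hold at $x$ for both $J$ and $J'$. The last two requirements remove only a negligible set.

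We can write $\underline T_a(x,J')=\min_sf(x,s)$, where
$$f(x,s)=\sum_g\underline h_g(x_g-sn_g),\qquad\underline h_g(y)=\min_{|q|\le aw_g/\sqrt K}h_g(y+q),$$
and $h_g$ is formed from $J'$. Each $\underline h_g$ is convex and is minimized at $0$. For $x\in E$, let $s(x)$ be the least minimizer of $f(x,\cdot)$, clipped to $[-s_0,s_0]$. As in (R), it is still a minimizer.

If $x\le\tilde x$ coordinatewise and $\tilde s<s$, convexity gives
$$f(x,\tilde s)+f(\tilde x,s)\le f(x,s)+f(\tilde x,\tilde s).$$
So the least minimizer is nondecreasing in $x$, as in Topkis (1978). It also shifts by $\lambda$ when $x$ shifts by $\lambda\mathbf n$. Therefore
$$|s(x)-s(\tilde x)|\le\max_g|x_g-\tilde x_g|/n_g\qquad(x,\tilde x\in E).\tag{A.7}$$

For each class, partition $\mathbb R$ into intervals of length $\ell_G$. Call $x\in E$ *bad* for $G$ if $s(x)$ is within $32\theta L\ell_G$ of an endpoint. Averaging over translates of the partition, we can fix one for which the bad points have Gaussian measure at most $64\theta L$. Remove all bad points. Also remove the points at which the final bound of Step 1 fails for some class and some interval meeting $[-s_0,s_0]$. There are at most $N^C$ such intervals, so the remaining set $E'$ satisfies $\mathbb P(V\in E\setminus E')\le CL^2\theta$.

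Define $\Psi$ on $E'$ by applying, in each class, the map of Step 1 for the interval containing $s(x)$. We claim that $\Psi$ is injective. Suppose $\Psi(x)=\Psi(\tilde x)$, so that $|x_g-\tilde x_g|\le8\theta w_g$ for all $g$. Take the classes in increasing order of $w$. If $x$ and $\tilde x$ agree on the classes before $G$, then (A.7) gives
$$|s(x)-s(\tilde x)|\le8\theta r(1-r)/w=32\theta L\ell_G.$$
The same bijection is therefore applied to both points on $G$, and they agree on $G$ as well. This proves the claim.

Changing variables on each of the finitely many pieces of $E'$, and summing (A.6) over the classes, we obtain
$$\mathbb P(V\in\Psi(E'))\ge\mathbb P(V\in E)-CL^4\theta.\tag{A.8}$$

*Step 3: the image of $\Psi$.* Fix $x\in E'$ and $q\in Q_a$. Put $s=s(x)$, $y=x-s\mathbf n$ and $y^*=\Psi(x)-s\mathbf n$. Choose $q'\in Q_a$ with
$$\sum_G\int_0^\infty M'_G(y+q',\tau)\,d\tau\le t.$$
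Fix $G$ and $\tau$, and write $\mu=\mu_G(s,\tau)$. Let $i$ be such that $\tau\in\mathcal T_i$. Then $2^i\le\mu_I(\tau)\le\mu$.

Each $y_g^*$ lies between $0$ and $y_g$, so no term of $M_G$ increases from $y$ to $y^*$. If $g$ is counted by $R_G^3(y,\tau)$, then $x_g$ is at distance at least $2w/L$ from $B_g(\tau)\supset B_g^i$. Its term thus decreases by at least $\theta w2^{-i/2}\ge\theta w/\sqrt\mu$. By Lemma A4,
$$M_G(y^*,\tau)\le M_G(y,\tau)-c\theta w\sqrt\mu+CL^2\theta w.$$

On $G$, the coordinates of $y^*+q$ are within $2w/L$ of those of $y$. Hence only the terms counted by $R_G^{-3}(y,\tau)$ can be positive at $y^*+q$. Since $|q_g|\le2aw/\sqrt K$ and $\mu\le2K$, Lemma A4 gives
$$M_G(y^*+q,\tau)\le M_G(y^*,\tau)+CL^2aw\sqrt\mu.$$
Likewise, Lemma A4 for $J'$ and the bound $\mu_G'\le L\mu$ give
$$M'_G(y,\tau)\le M'_G(y+q',\tau)+CL^2aw\sqrt\mu.$$
Combine these three inequalities with the hypothesis of the lemma. For large $C_1$, the terms in $\sqrt\mu$ have a nonpositive sum. Thus, with $b=CL^2\theta$,
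$$M_G(y^*+q,\tau)\le M'_G(y+q',\tau)+bw\qquad\text{for all }\tau.\tag{A.9}$$

To remove the term $bw$, let $v$ be the restriction of $y^*+q$ to $G$. The chain of $J$ defines a continuous increasing family of boxes from $\{0\}$ to $[-N,N]^G$, and the last box contains $v$. If $\|v\|_1\le bw$, put $v'=0$. Otherwise choose a box of the family at $\ell_1$-distance exactly $bw$ from $v$, and let $v'$ be the coordinatewise projection of $v$ onto it. Then $v'$ lies in every larger box and is closer than $v$, by exactly $bw$, to every smaller box. In both cases (A.9) gives
$$M_G(v',\tau)\le(M_G(v,\tau)-bw)^+\le M'_G(y+q',\tau)\qquad\text{for all }\tau.$$

Doing this in every class shows that $\Psi(x)+q\in A+D_{CLb}$, where $A=\{T(\cdot,J)\le t\}$. This holds for every $q\in Q_a$, so Lemma A5 gives
$$\mathbb P(V\in\Psi(E'))\le\mathbb P(\overline T_a(V,J)\le t)+CL^4\theta.$$
Together with (A.8) and $\theta=C_1L^2a$, this proves the lemma. ∎

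**Proof of Lemma A2.** We use the following strong coupling (Corwin and Dimitrov, 2018, Theorem 4.5). Let $S_0,\dots,S_N$ be the partial sums of a uniformly random arrangement of $z$ ones and $N-z$ zeros. For $r\in(0,1)$, they can be coupled with a Brownian bridge $W$ on $[0,N]$, with variance parameter $r(1-r)$, so that
$$\mathbb E\exp\Big(c\max_i|S_i-iz/N-W_i|\Big)\le C\exp\big(C(\log N)^2+(z-rN)^2/N\big).$$

Order the decisions by group and apply this given $z=\sum_gk_g$. W.o.p., $|z-rN|\le L\sqrt N$, and hence the maximum above is at most $CL^2$ w.o.p. Define $V$ as the vector of increments of $W$ over the groups, plus an independent $\mathcal N(0,r(1-r)/N)$ multiple of $\mathbf n$. Then $V$ has the required law for every $z$. W.o.p.,
$$k\in V+q+\mathbb R\mathbf n\qquad\text{for some }q\text{ with }\|q\|_\infty\le CL^2.$$
Since $T(k,J[m])\le T(V+q,J^-)$, the upper bound follows.

For the lower bound, put $p_0=8s_0/\min\{r,1-r\}$. By (B), w.o.p. the following hold in every cell:

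(i) at least $3s_0n_g$ of the first $m^-$ uniforms are at most $p_0$;

(ii) at most $b_g=CL^2\sqrt{n_g/n}$ of the next $m^+-m^-$ uniforms are at most $p_0$.

Considering separately $F_g^j(\tau)\le p_0$ and $F_g^j(\tau)>p_0$, we see that the endpoints $u^\pm(\tau)$ of $J^\pm$ satisfy
$$\min\{u^+(\tau),\,3s_0n_g\}\le u^-(\tau)+b_g\qquad\text{for all }\tau.$$
By (R), $T(V+q,J^+)$ is attained at some $y=V+q-s\mathbf n$ with $|y_g|\le2s_0n_g$. Move each $y_g$ toward $0$ by $\min\{b_g,|y_g|\}$. For every $\tau$, the distance from the new point to $J_g^-(\tau)$ is at most $\operatorname{dist}(y_g,J_g^+(\tau))$. Since $|q_g|+b_g\le aw_g/\sqrt K$, we conclude that
$$T(k,J[m])\ge T(V+q,J^+)\ge\underline T_a(V,J^-).\qquad∎$$

**Proof of Lemma A3.** For a point on the chain of $\bar J$ and a cell $(g,j)$ with coordinate $u$, put
$$p=u/(n_gr_j),\qquad u^-=\#\{i\le(m^-)_g^j:\xi_{g,i}^j\le p\}.$$
This extends $J^-$ monotonically along the chain. Fix a net point and a class. For each cell of the class, write $Y=(2j-1)(V_g-sn_g)$.

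Suppose $p>p_0$. By (i), both $u$ and $u^-$ are w.o.p. at least $3s_0n_g$. The cell then contributes nothing to $\bar M_G$ and $M_G^-$ w.o.p., and it contributes negligible amounts to $\bar\mu_G$ and $\mu_G^-$.

Suppose $p\le p_0$. Then $\eta=u^--u$ is independent of $Y$, and
$$|\mathbb E\eta|\le CL^2wn^{-1/2},\qquad\operatorname{Var}\eta\le CLw^2n^{-1/2}.$$
By (B), w.o.p. $|\eta|\le\bar\eta$, where $\bar\eta=CL^2wn^{-1/4}\le w/L$. The comparison of $\mu_G^-$ with $\bar\mu_G$ now follows from (S).

The contribution of this cell to $M_G^--\bar M_G$ is $\zeta=(Y-u-\eta)^+-(Y-u)^+$. It satisfies
$$|\zeta|\le|\eta|\,\mathbb I\{Y>u-|\eta|\},\qquad\big|\zeta+\eta\,\mathbb I\{Y>u\}\big|\le|\eta|\,\mathbb I\{|Y-u|\le|\eta|\}.$$
Put $\kappa=\mathbb P(Y>u)$. The inequality $\varphi(z)\le(1+|z|)(1-\Phi(z))$ gives $\mathbb P(|Y-u|\le\bar\eta)\le CL\bar\eta\kappa/w$, up to a negligible term. Hence, again up to negligible terms,
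$$|\mathbb E\zeta|\le|\mathbb E\eta|\,\kappa+CL\bar\eta^2\kappa/w\le CL^5wn^{-1/2}\kappa,\qquad\mathbb E\zeta^2\le C\bar\eta^2\kappa.$$

For each $j$, these contributions are independent across groups, and the values of $\kappa$ sum to at most $\bar\mu_G$. By (B) and $1\le\bar\mu_G\le2K$, w.o.p.
$$|M_G^--\bar M_G|\le CL^5wn^{-1/2}\bar\mu_G+CL\bar\eta\sqrt{\bar\mu_G}+CL^2\bar\eta\le CL^5\varepsilon_Nw\sqrt{\bar\mu_G}.$$

A union bound covers the net. The four quantities $\bar M_G$, $M_G^-$, $\bar\mu_G$ and $\mu_G^-$ are monotone along the chain. Between consecutive chain points of the net, $\bar M_G$ changes by at most $1$, and $\bar\mu_G$ changes by at most a constant factor by (S). Moving $s$ to the grid changes $\bar M_G$ and $M_G^-$ by at most $1$, and changes $\bar\mu_G$ and $\mu_G^-$ by at most a constant factor. Since $\varepsilon_Nw\ge1$, both conclusions extend to all $(s,\tau)$. ∎

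## References

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley.

Blanchet, J., Kang, Y. and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2021). Randomization inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. arXiv:2101.09195.

Chen, Y., Tan, Z., Blanchet, J. and Qin, H. (2025). Testing fairness with utility trade-offs: a Wasserstein projection approach. arXiv:2505.11678.

Corwin, I. and Dimitrov, E. (2018). Transversal fluctuations of the ASEP, stochastic six vertex model, and Hall–Littlewood Gibbsian line ensembles. *Comm. Math. Phys.* 363.

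Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38.

Lin, S., Blanchet, J., Glynn, P. and Nguyen, V. A. (2024). Wasserstein projection tests: higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.

Si, N., Murthy, K., Blanchet, J. and Nguyen, V. A. (2021). Testing group fairness via optimal transport projections. *ICML*, PMLR 139, 9649–9659.

Taskesen, B., Blanchet, J., Kuhn, D. and Nguyen, V. A. (2021). A statistical test for probabilistic fairness. *FAccT*, 648–665.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.
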